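# Adaptive Minimax Optimality of the Geometric Density Estimator under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Wager's density estimator, which projects the empirical distribution in $L_2$ onto the set of all Gaussian location mixtures. We prove that its risk over mixtures with $k$ components has order $\sqrt{\min(k,\log n)}/n$, and that this is the minimax rate for every $k$ and $n$. The estimator does not know $k$, and we assume nothing about the locations or weights of the components. When $k\to\infty$ and $k=o(\log n)$, the minimax risk is asymptotic to $2\sqrt k/(\pi n)$, and the estimator attains this constant. The upper bounds follow from an oracle inequality with leading constant one that holds for every sampling distribution. The main tool is a new Bernstein-type inequality for Gaussian convolutions of measures with few sign changes.

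Keywords: adaptation, Bernstein inequality, minimax constant, mixture model, oracle inequality.

## 1 Introduction

Suppose that we observe
$$X_i=\mu_i+\varepsilon_i,\qquad \mu_i\sim G,\quad \varepsilon_i\sim\mathcal N(0,1),\qquad 1\le i\le n,$$
with all variables independent. We wish to estimate the marginal density $f_0=\varphi*G$, where $\varphi$ is the standard normal density.

Wager [2014] proposed a geometric solution with no tuning parameter. Let $\mathcal E$ be the set of functions $\varphi*G$ with $G$ a sub-probability measure. For a distribution $F$, put
$$\Delta_F(f)=\|f\|_2^2-2\int f\,dF,\qquad PF=\operatorname{argmin}_{f\in\mathcal E}\Delta_F(f).$$
The minimizer exists and is unique [Wager, 2014, Proposition A.1]. The non-linear projection estimator is $\hat f=PF_n$, where $F_n$ is the empirical distribution.

Wager's main result, his Theorem 2.5, states that $\|\hat f-f_0\|_2^2=o_p(n^{-1+\alpha})$ for every $\alpha>0$, provided that $f_0$ has moments of all orders. He asked whether $\hat f$ attains the minimax rate $\sqrt{\log n}/n$ found by Kim [2014].

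We show that it does, and that it is also optimal on much smaller models. Let $\mathcal E_k\subset\mathcal E$ consist of the mixtures with at most $k$ atoms, with $\mathcal E_\infty=\mathcal E$, and let $\mathcal M_k$ be the set of probability densities in $\mathcal E_k$. For $n\ge2$ and $1\le k\le\infty$, define
$$b(k,n)=\min\left\{2\sqrt k+4\sqrt{\log(4k+2)},\ \ \sqrt{\log n}+\frac4{\sqrt{\log n}}\right\}.$$
Our main bound is
$$\sup_{f_0\in\mathcal M_k}\mathbb E\|\hat f-f_0\|_2^2\le\frac{b(k,n)}{\pi n}.\tag{1}$$

We also establish the following. (a) For every $k$ and $n$, no estimator can improve on (1) by more than a universal factor, even if it knows $k$. (b) The constant in (1) is asymptotically exact when $1\ll k\ll\log n$ and when $k\gg\log n$. (c) The bound extends to an oracle inequality under arbitrary mis-specification, with no moment conditions. (d) For priors with bounded support, $\hat f$ attains the minimax rate $\sqrt{\log n/\log\log n}\,/n$.

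### 1.1 Related Methods

Kernel estimators attain the rate $\sqrt{\log n}/n$ over $\mathcal M_\infty$ [Zhang, 1997, Kim, 2014], and exact constants are classical for related classes of analytic densities [Golubev and Levit, 1996]. A kernel tuned for this rate gains nothing from a simple prior. For example, the sinc kernel with cut-off $\sqrt{\log n}$ has integrated variance at least $(\sqrt{\log n}-1)/(\pi n)$ at every mixture. The case $k=\infty$ of our results needs only standard Fourier arguments, and our contribution lies in the dependence on $k$.

Adaptation to $k$ has mostly been studied for nonparametric maximum likelihood under squared Hellinger loss. That estimator has risk $k/n$ up to powers of $\log n$ [Saha and Guntuboyina, 2020, Han et al., 2026]. Zhang and Volgushev [2026] obtain $O_p(1/n)$ at each fixed finite mixture when the means are constrained to a compact set. For known $k$ and bounded means, Doss et al. [2023] and He and Cheng [2026] obtain the parametric rate, with constants depending on $k$ and on the bound. Hellinger loss is stronger than $L_2$ loss, so our results do not imply theirs. Conversely, their results do not give the order $\sqrt k/n$ or its constant.

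Sparsity oracle inequalities for penalized $L_2$ estimation of mixtures over a finite dictionary were given by Bunea et al. [2010]. The form of our oracle inequality, and the convexity step that gives it leading constant one, are borrowed from shape-constrained regression [Chatterjee et al., 2015, Bellec, 2018].

The closest analytic work is that of Erdélyi [2006], who proved that $\|h'\|_2\le C\sqrt m\,\|h\|_2$ for linear combinations $h$ of $m$ shifted Gaussians. Erdélyi et al. [2020] proved leverage bounds which show that the Fourier transforms of such sums are concentrated on $|t|\le C\sqrt m$. Those results count all the terms of the sum. In $\hat f-f_0$ we control only the number of negative terms. We therefore need an inequality that counts sign changes, and we need its best leading constant.

## 2 Theoretical Results

Proofs are collected in the appendix. We write $\chi\nu(t)=\int e^{itx}\nu(dx)$ for the Fourier transform of a measure or an integrable function. The minimax risk over a class $\mathcal F$ of densities is
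$$R_n(\mathcal F)=\inf_{\tilde f}\sup_{f_0\in\mathcal F}\mathbb E\|\tilde f-f_0\|_2^2,$$
where the infimum is over all estimators based on $n$ independent draws from $f_0$.

### 2.1 Sign changes and bandwidth

We say that a finite signed measure $\nu$ has *at most $m$ sign changes* if there are $\lambda_1<\dots<\lambda_m$ such that $\prod_i(a-\lambda_i)\,\nu(da)$ has constant sign. Such a measure may have unbounded support and infinitely many atoms. Even so, $\varphi*\nu$ is nearly band-limited, with an error that is small relative to its own norm.

**Theorem 2.1** (Bandwidth Inequality). *Let $\nu$ have at most $m\ge2$ sign changes, and put $h=\varphi*\nu$ and $\omega=\sqrt{2m+2}$. Then, for all $y\ge0$,*
$$\frac1{2\pi}\int|\chi h(t)|^2\cosh(2yt)\,dt\le43\,\omega^8e^{2\omega y+y^2}\|h\|_2^2.\tag{2}$$
*The same inequality holds with $m=2k$ whenever $\nu$ is nonnegative outside a set of $k$ points.*

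In particular, the frequencies $|t|>\omega+y$ carry at most a fraction $86\,\omega^8e^{-y^2}$ of the energy of $h$. The effective bandwidth is thus $\sqrt{2m}+O(\sqrt{\log m})$. The leading term cannot be reduced, since that would contradict the lower bound in Theorem 2.4.

### 2.2 Rate of convergence

If $f\in\mathcal E_k$, then the mixing measure of $\hat f-f$ is nonnegative outside $k$ points, whatever the data may be. Theorem 2.1 therefore yields a maximal inequality without any entropy calculation.

**Lemma 2.2** (Maximal Inequality). *Let $X_1,\dots,X_n$ be independent, $n\ge2$, and let $F_0$ be the average of their distributions. For $1\le k\le\infty$,*
$$\mathbb E\sup_{h\in\mathcal E-\mathcal E_k}\left\{2\int h\,d(F_n-F_0)-\|h\|_2^2\right\}\le\frac{b(k,n)}{\pi n}.$$

Convexity of $\mathcal E$ turns this into a risk bound.

**Theorem 2.3** (Adaptive Rate of Convergence). *The bound* (1) *holds for all $n\ge2$ and $1\le k\le\infty$.*

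Taking $k=\infty$ answers Wager's question and removes his tail condition. For finite $k$ the rate is parametric, uniformly over components that may merge, have vanishing weight, or escape to infinity. The next result shows that the dependence on $k$ is the best possible.

**Theorem 2.4** (Minimax Optimality). *There are universal constants $c,C>0$ such that, for all $n\ge2$ and $1\le k\le\infty$,*
$$c\,\frac{\sqrt{\min(k,\log n)}}n\le R_n(\mathcal M_k)\le\sup_{f_0\in\mathcal M_k}\mathbb E\|\hat f-f_0\|_2^2\le C\,\frac{\sqrt{\min(k,\log n)}}n.\tag{3}$$
*Moreover, along any sequence of pairs $(k,n)$ with $n\to\infty$, both middle terms in* (3) *are asymptotic to*

1. *$2\sqrt k/(\pi n)$, if $k\to\infty$ and $k/\log n\to0$;*
2. *$\sqrt{\log n}/(\pi n)$, if $k/\log n\to\infty$.*

In these two regimes, ignorance of $k$ costs nothing to first order. When $k$ is bounded or of the same order as $\log n$, we determine the rate but not the exact constant.

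The uniform parametric rate also holds in higher dimensions. There we do not claim that the power of $k$ is optimal.

**Corollary 2.5** (Higher Dimensions). *Define $\hat f$ in the same way on $\mathbb R^d$, with noise $\mathcal N(0,I_d)$. If $f_0$ has at most $k$ components, then $\mathbb E\|\hat f-f_0\|_2^2\le C_d\,k^{d/2}/n$, where $C_d$ depends only on $d$.*

### 2.3 Robustness under model mis-specification

Wager's Theorem 2.6 extends his rate to distributions outside the model that have a bounded density and rapidly decaying tails. Lemma 2.2 needs neither assumption. It also covers the compound problem, in which the $\mu_i$ are deterministic.

**Theorem 2.6** (Oracle Inequality). *In the setting of Lemma 2.2, let $\bar f_0=PF_0$. For $1\le k\le\infty$,*
$$\mathbb E\|\hat f-\bar f_0\|_2^2\le\mathbb E\Delta_{F_0}(\hat f)-\Delta_{F_0}(\bar f_0)\le\inf_{f\in\mathcal E_k}\left\{\Delta_{F_0}(f)-\Delta_{F_0}(\bar f_0)\right\}+\frac{b(k,n)}{\pi n}.$$
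*The infimum vanishes if $\bar f_0\in\mathcal E_k$, and in particular if $k=\infty$. If $F_0$ has a density $f_0\in L_2(\mathbb R)$, then*
$$\mathbb E\|\hat f-f_0\|_2^2\le\inf_{1\le k\le\infty}\ \inf_{f\in\mathcal E_k}\left\{\|f-f_0\|_2^2+\frac{b(k,n)}{\pi n}\right\}.\tag{4}$$

By (4), the estimator also benefits from priors that are only well approximated by a few atoms.

**Corollary 2.7** (Bounded Priors). *Fix $M>0$, and let $\mathcal B_M$ be the class of densities $\varphi*G$ with $G$ a probability measure on $[-M,M]$. As $n\to\infty$,*
$$R_n(\mathcal B_M)\asymp\sup_{f_0\in\mathcal B_M}\mathbb E\|\hat f-f_0\|_2^2\asymp\frac1n\sqrt{\frac{\log n}{\log\log n}}.$$

## 3 Computation

In practice the prior is restricted to a finite grid, and the projection becomes a quadratic program. The resulting error can be bounded for every data set.

**Proposition 3.1** (Discretization). *Let $0<w<1$, and let $\Gamma$ consist of the points of $w\mathbb Z$ within distance $2\sqrt{\log(1/w)}$ of some observation. Let $\hat f_w$ minimize $\Delta_{F_n}(\varphi*G)$ over sub-probability measures $G$ on $\Gamma$. Then $\|\hat f_w-\hat f\|_2\le w$.*

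With $w=1/n$, a convex quadratic program in $O(n^2\sqrt{\log n})$ variables attains the rates and constants of Theorem 2.4.

## A Proofs

Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and let $H_0,H_1,\dots$ be the Hermite polynomials, normalized to be orthonormal with respect to $\varphi$.

To prove Theorem 2.1, we interpolate $h$ by Gaussians centered at the sign changes of $\nu$. For $\lambda\in\mathbb R^m$ and $x\in\mathbb C^m$, let
$$D_\lambda(x)=\det[\varphi(x_j-\lambda_i)]_{i,j\le m},\qquad V(x)=\prod_{i<j}(x_j-x_i).$$
Let $B$ be the diagonal of $U\operatorname{diag}(\lambda)U^*$, where $U$ is a Haar-distributed unitary matrix. It is a bounded, exchangeable, real random vector. The formula of Harish-Chandra [1957] and Itzykson and Zuber [1980] states that
$$\det[e^{\lambda_ix_j}]=\frac{V(\lambda)V(x)}{1!\,2!\cdots(m-1)!}\,\mathbb E e^{\sum_jx_jB_j}.$$
Hence, for some $c(\lambda)>0$,
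$$D_\lambda(x)=c(\lambda)\,V(\lambda)V(x)\,e^{-\sum_jx_j^2/2}\,\mathbb Ee^{\sum_jx_jB_j}.\tag{5}$$

If the $\lambda_i$ are distinct, then $|D_\lambda|$ is continuous on $\mathbb R^m$, symmetric, not identically zero, and vanishes at infinity. It therefore has a maximizer $x_1<\dots<x_m$. These Fekete points will be our interpolation nodes. We bound their gaps using Stieltjes' electrostatic equations for the Hermite zeros [Szegő, 1975, Section 6.7]. The comparison is a discrete analogue of the contraction theorem of Caffarelli [2000].

**Lemma A.1.** *These nodes satisfy $x_{j+1}-x_j\ge\pi/\sqrt{2m+1}$ for all $j$.*

*Proof.* Put $\Psi(x)=\log\mathbb Ee^{\sum_jx_jB_j}$ and $A_j(x)=\sum_{l\ne j}(x_j-x_l)^{-1}$. By (5), the maximizer satisfies $A_j(x)=x_j-\partial_j\Psi(x)$.

The function $\Psi$ is convex and symmetric. Evaluating its tangent plane at $x$ at the point with $x_j$ and $x_{j+1}$ exchanged gives $\partial_j\Psi(x)\le\partial_{j+1}\Psi(x)$. Therefore
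$$Q_j(x):=\frac{A_{j+1}(x)-A_j(x)}{x_{j+1}-x_j}=\frac2{(x_{j+1}-x_j)^2}-\sum_{l\ne j,j+1}\frac1{(x_{j+1}-x_l)(x_j-x_l)}\le1.$$
Every term of the last sum is positive.

Let $\xi_1<\dots<\xi_m$ be the zeros of $u(x)=H_m(\sqrt2x)$. The equation $u''-2xu'+2mu=0$ gives $A_j(\xi)=\xi_j$, and so $Q_j(\xi)=1$. The function $v=e^{-x^2/2}u$ solves $v''+(2m+1-x^2)v=0$. Sturm's comparison theorem then gives $\xi_{j+1}-\xi_j\ge\pi/\sqrt{2m+1}$.

Choose $j$ to minimize the ratio $\rho=(x_{j+1}-x_j)/(\xi_{j+1}-\xi_j)$. Then $|x_i-x_l|\ge\rho|\xi_i-\xi_l|$ for all $i,l$, with equality for the pair $j,j+1$. It follows that $1\ge Q_j(x)\ge\rho^{-2}Q_j(\xi)=\rho^{-2}$. Thus $\rho\ge1$. □

**Lemma A.2.** *Let $\Omega\ge\sqrt5$, and let $p$ be a polynomial whose zeros are real, simple, and at least $\pi/\Omega$ apart. For each $x\in\mathbb R$ there is an $s\ge0$, depending only on $x$, $p$ and $\Omega$, with the following property. If*
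$$v=pw,\qquad w(z)=e^{-z^2/2}\int e^{zb}\mu(db),\tag{6}$$
*where $\mu$ is a finite nonnegative measure with compact support, then for all real $y$,*
$$|v(x+iy)|\le e^{y^2/2}\cosh(\Omega y)\big(|v(x-s)|+|v(x+s)|\big).$$

*Proof.* Put $g=\pi/\Omega$. Let $d$ be the smaller of $g/2$ and the distance from $x$ to the nearest zero of $p$. Take $s=0$ if $d\ge g/4$, and $s=g/2$ otherwise.

By the spacing assumption, we can label the zeros by distinct integers $l$ so that zero $l$ lies at distance at least $|d+lg|$ from $x$. When $d<g/2$, the nearest zero gets label $0$ and lies at distance exactly $d$.

The function $u\mapsto(u^2+y^2)/|u^2-s^2|$ is at least one and nonincreasing on $u>s$. All the numbers $|d+lg|$ exceed $s$, except for $l=0$ when $s=g/2$, and in that case the distance is exact. Euler's product for the sine therefore gives
$$\frac{|p(x+iy)|^2}{|p(x-s)p(x+s)|}\le\prod_{l\in\mathbb Z}\frac{(d+lg)^2+y^2}{|(d+lg)^2-s^2|}=\frac{|\sin\Omega(d+iy)|^2}{|\sin\Omega(d-s)\,\sin\Omega(d+s)|}\le2\cosh^2(\Omega y).$$
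In the last step, the denominator is $\sin^2\Omega d\ge1/2$ if $s=0$, and $\cos^2\Omega d\ge1/2$ if $s=g/2$.

Positivity of $\mu$ and the Cauchy–Schwarz inequality give
$$|w(x+iy)|\le e^{y^2/2}w(x)\le e^{(y^2+s^2)/2}\sqrt{w(x-s)w(x+s)}.$$
Since $e^{s^2/2}\le e^{\pi^2/40}<\sqrt2$, we obtain
$$|v(x+iy)|\le2e^{y^2/2}\cosh(\Omega y)\,|v(x-s)v(x+s)|^{1/2}.$$
The arithmetic–geometric mean inequality completes the proof. □

*Proof of Theorem 2.1.* Put $\Omega=\sqrt{2m+1}$ and $q(a)=\prod_i(a-\lambda_i)$. Replacing $\nu$ by $-\nu$ if necessary, assume that $q\,d\nu\ge0$. The function $h$ is entire and vanishes at infinity on $\mathbb R$.

*Step 1: a bound in supremum norm.* Take the nodes of Lemma A.1, and define
$$\ell_j(z)=\frac{D_\lambda(x_1,\dots,x_{j-1},z,x_{j+1},\dots,x_m)}{D_\lambda(x_1,\dots,x_m)}.$$
Each $\ell_j$ is a linear combination of the $\varphi(\cdot-\lambda_i)$ and satisfies $\ell_j(x_l)=1(\{j=l\})$. Because the nodes maximize $|D_\lambda|$, we have $|\ell_j|\le1$ on $\mathbb R$. By (5), $\ell_j$ has the form (6), with zeros $x_l$, $l\ne j$.

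For $a\in\mathbb R$, the error in interpolating $\varphi(\cdot-a)$ is
$$r_a(z):=\varphi(z-a)-\sum_j\varphi(x_j-a)\ell_j(z)=\frac{D_{(\lambda,a)}(x_1,\dots,x_m,z)}{D_\lambda(x_1,\dots,x_m)}.$$
Indeed, the difference of the two expressions is a combination of the $\varphi(\cdot-\lambda_i)$ that vanishes at every node, and so is zero. Formula (5) in dimension $m+1$ now shows that
$$r_a=q(a)\,p\,w_a,\qquad p(z)=\prod_j(z-x_j),$$
with $w_a$ of the form of $w$ in (6).

Let $r=h-\sum_jh(x_j)\ell_j=\int r_a\,\nu(da)$. For real $u$, the measure $r_a(u)\,\nu(da)$ has constant sign. Thus
$$\int|r_a(u)|\,|\nu|(da)=|r(u)|\le(m+1)\|h\|_\infty,$$
where supremum norms are taken over $\mathbb R$.

Apply Lemma A.2 to each $r_a$. The number $s$ does not depend on $a$, so integration against $|\nu|$ gives
$$|r(x+iy)|\le2(m+1)e^{y^2/2}\cosh(\Omega y)\|h\|_\infty.$$
The lemma also gives $|\ell_j(x+iy)|\le2e^{y^2/2}\cosh(\Omega y)$. Adding these bounds,
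$$|h(x+iy)|\le2\Omega^2e^{y^2/2}\cosh(\Omega y)\|h\|_\infty.\tag{7}$$

*Step 2: passage to $L_2$.* Cauchy's estimate on circles of radius $1/\Omega$, together with (7), gives $\|h'\|_\infty\le4\Omega^3\|h\|_\infty$. Integrating around a point where $|h|$ is largest, we find
$$\|h\|_2^2\ge\|h\|_\infty^2\int(1-4\Omega^3|u|)_+^2\,du=\frac{\|h\|_\infty^2}{6\Omega^3}.$$
Hence, for $y\ge0$,
$$|h(iy)|^2\le24\,\Omega^7e^{2\Omega y+y^2}\|h\|_2^2.\tag{8}$$

We localize this inequality. Fix $x\in\mathbb R$, put $\beta=\omega/\Omega$, and let $\tilde h(z)=h(x+z/\beta)e^{-z^2/(2\omega^2)}$. Because $\beta^{-2}+\omega^{-2}=1$,
$$\varphi(x+z/\beta-a)\,e^{-z^2/(2\omega^2)}=\varphi\Big(z-\frac{a-x}\beta\Big)e^{-(a-x)^2/(2\omega^2)}.$$
So $\tilde h$ is also the convolution of $\varphi$ with a finite measure having at most $m$ sign changes. Apply (8) to $\tilde h$ at the point $i\beta y$. Using $\beta^2=1+\Omega^{-2}$, we get
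$$|h(x+iy)|^2\le24\,\Omega^7\beta\,e^{2\omega y+y^2}\int h(x+u)^2e^{-u^2/\Omega^2}du.$$
Integration over $x$ yields
$$\|h(\cdot+iy)\|_2^2\le24\sqrt\pi\,\Omega^7\omega\,e^{2\omega y+y^2}\|h\|_2^2.$$
The Fourier transform of $h(\cdot+iy)$ is $e^{ty}\chi h(t)$, and $|\chi h|$ is even. Since $24\sqrt\pi<43$, Plancherel's theorem gives (2).

*Step 3: negative atoms.* Suppose that $\nu\ge0$ outside distinct points $a_1,\dots,a_k$. For small $\eta>0$, remove the mass of $\nu$ on the open intervals $(a_j,a_j+\eta)$. The resulting measure has at most $2k$ sign changes, located at the points $a_j$ and $a_j+\eta$. It converges to $\nu$ in total variation as $\eta\to0$. Both sides of (2) are continuous under this convergence. □

*Proof of Lemma 2.2.* The supremum is lower semicontinuous in the data, and so is measurable. Let $\zeta=\chi(F_n-F_0)$. By independence, $\mathbb E|\zeta(t)|^2\le1/n$. For $h\in\mathcal E-\mathcal E$, Fourier inversion gives
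$$J(h):=2\int h\,d(F_n-F_0)-\|h\|_2^2\le\frac1{2\pi}\int\big(2|\zeta||\chi h|-|\chi h|^2\big).\tag{9}$$

Since $|\chi h|\le2e^{-t^2/2}$, the integrand is at most $\min\{|\zeta|^2,4|\zeta|e^{-t^2/2}\}$. Splitting the integral at $|t|=\sqrt{\log n}$,
$$\mathbb E\sup_hJ(h)\le\frac{\sqrt{\log n}}{\pi n}+\frac4{\pi\sqrt n}\int_{\sqrt{\log n}}^\infty e^{-t^2/2}dt\le\frac1{\pi n}\Big(\sqrt{\log n}+\frac4{\sqrt{\log n}}\Big).$$

Now let $k$ be finite. Put $\omega=\sqrt{4k+2}$, $y=\sqrt{\log(86\,\omega^{10})}$ and
$$W(t)=\frac{1+e^{2y(|t|-\omega-y)}}{1+\omega^{-2}}.$$
Theorem 2.1 and the inequality $e^{2y|t|}\le2\cosh(2yt)$ imply that
$$\frac1{2\pi}\int|\chi h|^2W\le\|h\|_2^2\tag{10}$$
whenever $h=\varphi*\nu$ with $\nu\ge0$ outside $k$ points. This includes every $h\in\mathcal E-\mathcal E_k$. By (9) and (10),
$$J(h)\le\frac1{2\pi}\int\big(2|\zeta||\chi h|-W|\chi h|^2\big)\le\frac1{2\pi}\int\frac{|\zeta|^2}W.$$
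Therefore
$$\pi n\,\mathbb E\sup_hJ(h)\le\int_0^\infty\frac{dt}{W(t)}=(1+\omega^{-2})\frac{\log(1+e^{2y(\omega+y)})}{2y}\le(1+\omega^{-2})(\omega+y+0.01).$$
Let $l=\log(4k+2)\ge\log6$. Then $1+\omega^{-2}\le7/6$ and $y+0.01\le2.75\sqrt l$. Also $\omega+\omega^{-1}\le2\sqrt k+1\le2\sqrt k+0.75\sqrt l$. The last display is thus at most $2\sqrt k+4\sqrt l$. □

*Proof of Theorems 2.3 and 2.6.* Since $\mathcal E$ is convex, the derivative of $\Delta_F$ at $PF$ toward any $f\in\mathcal E$ is nonnegative. Expanding the square gives
$$\Delta_F(f)\ge\Delta_F(PF)+\|f-PF\|_2^2.\tag{11}$$
Take $F=F_n$, $f\in\mathcal E_k$ and $h=\hat f-f$. Then
$$\Delta_{F_0}(\hat f)-\Delta_{F_0}(f)=\Delta_{F_n}(\hat f)-\Delta_{F_n}(f)+2\int h\,d(F_n-F_0)\le J(h).$$
Lemma 2.2 gives the second inequality of Theorem 2.6, and (11) with $F=F_0$ gives the first. If $f_0\in L_2$, then $\Delta_{F_0}(f)=\|f-f_0\|_2^2-\|f_0\|_2^2$, which gives (4). Taking $f=f_0$ in (4) proves Theorem 2.3. □

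The lower bounds combine the van Trees inequality [Gill and Levit, 1995] with Hermite perturbations and moment matching, as used for mixtures by Kim [2014], Wu and Yang [2020] and Polyanskiy and Wu [2021]. We first give a version of the van Trees argument in which the parametric family need only lie close to the class. In the next lemma, everything except $K$ and $\gamma$ may depend on $n$, and $n\to\infty$.

**Lemma A.3.** *Let $0<f_*\le1$ be a density, and let $\psi_1,\dots,\psi_N$ have integral zero, with $N=n^{o(1)}$. Put $\psi_\theta=\sum_j\theta_j\psi_j$, $f_\theta=f_*+\psi_\theta$, and $\Theta=[-r,r]^N$ with $r=(\log n)/\sqrt n$. Suppose that, for constants $K,\gamma>0$ and all large $n$:*

*(i) $\int\psi_\theta^2/f_*\le K|\theta|^2$ for all $\theta\in\mathbb R^N$;*

*(ii) $\sup_{\theta\in\Theta}\|\psi_\theta/f_*\|_\infty=o(1)$;*

*(iii) for each $\theta\in\Theta$, some $f_\theta^\circ\in\mathcal F$ satisfies $\int(f_\theta^\circ-f_\theta)^2/f_*\le n^{-1-\gamma}$.*

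*Then $nR_n(\mathcal F)\ge(1-o(1))K^{-1}\sum_j\|\psi_j\|_2^2-o(1)$.*

*Proof.* All the $f_\theta$ and $f_\theta^\circ$ lie in an $L_2$ ball about $f_*$ of radius $\varrho=n^{-1/2+o(1)}$. Projecting onto this ball does not increase the loss at any of them, so we may assume that the estimator $\tilde f$ lies in the ball.

Give the $\theta_j$ independent priors with density $r^{-1}\cos^2(\pi\theta_j/2r)$ on $[-r,r]$. Let $Z$ be the gradient in $\theta$ of the log joint density of $\theta$ and the data. By (i) and (ii), the largest eigenvalue of $\mathbb EZZ^\top$ is at most
$$(1+o(1))nK+\pi^2/r^2=(1+o(1))nK.$$
Integration by parts gives $\mathbb E[\langle\tilde f-f_\theta,\psi_j\rangle Z_j]=\|\psi_j\|_2^2$. With $Q=\sum_j\|\psi_j\|_2^2$, the Cauchy–Schwarz inequality yields
$$Q^2\le\mathbb E\|\tilde f-f_\theta\|_2^2\ \mathbb E\Big\|\sum_jZ_j\psi_j\Big\|_2^2\le\mathbb E\|\tilde f-f_\theta\|_2^2\,(1+o(1))nKQ.$$
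So the risk at some $f_\theta$ is at least $(1-o(1))Q/(nK)$.

By (ii) and (iii), the chi-squared divergence of $f_\theta^\circ$ from $f_\theta$ is at most $2n^{-1-\gamma}$. The laws of the two samples are then $O(n^{-\gamma/2})$ apart in total variation. Replacing $f_\theta$ by $f_\theta^\circ$, both as sampling density and as target, changes the risk by $O(\varrho^2n^{-\gamma/2}+\varrho\,n^{-(1+\gamma)/2})=o(1/n)$. □

We use three classical facts about Hermite polynomials. First, if $\nu$ has compact support and moments $m_j(\nu)$, the generating function gives
$$(\varphi*\nu)/\varphi=\sum_jm_j(\nu)H_j/\sqrt{j!}.\tag{12}$$
By Gauss quadrature, every probability measure $G$ on $[-a,a]$ has the same moments of order less than $2k$ as some probability measure $G'$ on at most $k$ points of $[-a,a]$. By (12),
$$\int\frac{(\varphi*G-\varphi*G')^2}\varphi\le4\sum_{j\ge2k}\frac{a^{2j}}{j!}.\tag{13}$$

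Second, $H_j'=\sqrt jH_{j-1}$ and $|H_j(0)|\le1$. Taylor's formula gives
$$|H_j(x)|\le\sum_{l\le j}\frac{(\sqrt j|x|)^l}{l!}\le e^{\sqrt j|x|}.\tag{14}$$
Expanding in the polynomials $H_j(\sqrt2x)$, which are orthogonal with respect to $\varphi^2$, we deduce that
$$|p(x)|\le C\sqrt k\,e^{2\sqrt k|x|}\|p\varphi\|_2\qquad\text{if }\deg p\le2k.\tag{15}$$

Third, for fixed $x$ and $j\to\infty$ [Szegő, 1975, Section 8.22],
$$\sqrt{\varphi(x)}H_j(x)=\pi^{-1/2}j^{-1/4}\big\{\cos(x\sqrt j-j\pi/2)+o(1)\big\}.$$
Summing squares in consecutive pairs shows that, for fixed $x$,
$$\kappa_m(x):=\varphi(x)\sum_{j\le m}H_j(x)^2\sim\sqrt m/\pi.\tag{16}$$

The next lemma shows that a cluster of atoms can imitate any small polynomial perturbation whose degree is almost twice the number of atoms.

**Lemma A.4.** *Fix $0<\eta<1/3$. Let $k\to\infty$ with $k=o(\log n)$, and let $u_n=n^{-1/2+o(1)}$. Put*
$$m=\lfloor2(1-3\eta)k\rfloor,\quad k'=\lceil(1-\eta)k\rceil,\quad\rho=n^{-1/(4(1-2\eta)k)},\quad a=\rho\sqrt{2k},$$
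*and let $U_a$ be the uniform distribution on $[-a,a]$. The following holds for all large $n$. If $\deg p\le m$, $\int p\varphi=0$ and $\|p\varphi\|_2\le u_n$, then some probability measure $G_p$ on at most $k'$ points of $[-a,a]$ satisfies*
$$\int\frac{\big(\eta\,\varphi*(G_p-U_a)-p\varphi\big)^2}\varphi\le n^{-1-\eta}.$$

*Proof.* Note that $e^{O(k)}=n^{o(1)}$. Write $p=\sum_jc_jH_j$, where $c_j=0$ for $j=0$ and for $j>m$. By (15), $\sum_jc_j^2=\int p^2\varphi\le n^{-1+o(1)}$.

Define a linear functional on polynomials by $\Lambda(x^j)=c_j\sqrt{j!}/(\eta a^j)$. Since $j!\le(2k)^j$ for $j\le m$,
$$|\Lambda(x^j)|\le n^{-1/2+o(1)}\rho^{-m}\le n^{-\eta/2+o(1)}.$$
Let $L_l$ be the Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]$. The absolute values of the coefficients of $L_l$ sum to at most $\sqrt{2l+1}\,4^l$. Therefore $v=\sum_{l<2k'}\Lambda(L_l)L_l$ tends to zero uniformly on $[-1,1]$, and uniformly in $p$.

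For large $n$, then, $(1+v(x/a))\,U_a(dx)$ is a probability measure. Its moment of order $j<2k'$ is $m_j(U_a)+c_j\sqrt{j!}/\eta$. Let $G_p$ be its $k'$-point Gauss quadrature. By (12), the integral in the lemma is at most
$$4\eta^2\sum_{j\ge2k'}\frac{a^{2j}}{j!}\le\rho^{4k'}e^{2k}\le n^{-(1-\eta)/(1-2\eta)+o(1)}.$$
This suffices, since $(1-\eta)/(1-2\eta)>1+\eta$. □

*Proof of Theorem 2.4.* All the upper bounds follow from Theorem 2.3. For the lower bounds, fix $0<\eta<1/3$ and $S>1$, and put $\sigma=\sqrt{S^2-1}$ and $\tau=\sigma/S$. We use the identity
$$\varphi_\sigma(u)\,\varphi(x-u)=\varphi_S(x)\,\varphi_\tau(u-\tau^2x).\tag{17}$$

*Case 1: $k\to\infty$ and $k=o(\log n)$.* We spend $o(k)$ atoms on a wide background and most of the others on the cluster of Lemma A.4, whose notation we keep.

Let $G_0$ be the probability measure on $k^{-1/8}\mathbb Z\cap[-k^{3/4},k^{3/4}]$ with masses proportional to $\varphi_\sigma$. A Riemann sum for a shifted normal density has an error bounded by a constant times the mesh, uniformly in the shift. Thus (17) implies that
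$$(\varphi*G_0)(x)/\varphi_S(x)\to1\quad\text{uniformly on }|x|\le k^{3/4}/2.\tag{18}$$
Define
$$f_*=\varphi*\Big[(1-2\eta)G_0+\eta U_a+\frac\eta2\big(\delta_{-2\sqrt k}+\delta_{2\sqrt k}\big)\Big].$$
The last two atoms ensure that
$$f_*(x)\ge\frac\eta2\,\varphi(x)\,e^{2\sqrt k|x|-2k}.\tag{19}$$

Give the space $\{p\varphi:\deg p\le m\}$ the inner product $\int uv/\varphi_S$. Choose an orthonormal basis $\psi_0,\dots,\psi_m$ in which $\psi_1,\dots,\psi_m$ have integral zero. We apply Lemma A.3 to $\psi_1,\dots,\psi_m$.

Since $\varphi_S\le1$, we have $\|\psi_\theta\|_2\le|\theta|$. By (15) and (19), $|\psi_\theta|/f_*\le e^{O(k)}|\theta|$, which proves (ii). The same bounds give
$$\int_{|x|>k^{3/4}/2}\frac{\psi_\theta^2}{f_*}\le e^{O(k)}|\theta|^2\int_{|x|>k^{3/4}/2}\varphi(x)e^{2\sqrt k|x|}dx=o(1)|\theta|^2.$$
Together with (18), this proves (i) with $K=1/(1-3\eta)$.

For (iii), write $\psi_\theta=p\varphi$ and replace $U_a$ by $G_p$ in the definition of $f_*$. The resulting mixture has at most $2k^{7/8}+3+k'\le k$ atoms for large $n$. Since $f_*\ge n^{-o(1)}\varphi$, Lemma A.4 gives (iii) with $\gamma=\eta/2$.

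It remains to compute $\sum_j\|\psi_j\|_2^2$. Let $\alpha=\sqrt{2-S^{-2}}$. Another orthonormal basis of the same space is $\sqrt{\alpha\varphi_S(x)\varphi(\alpha x)}\,H_j(\alpha x)$, $0\le j\le m$. Consequently,
$$\sum_{j=0}^m\psi_j(x)^2=\alpha\,\varphi_S(x)\,\kappa_m(\alpha x).$$
By (16), Fatou's lemma and $\|\psi_0\|_2\le1$, we get $\sum_{j\ge1}\|\psi_j\|_2^2\ge(1-o(1))\alpha\sqrt m/\pi$. Lemma A.3 now yields
$$\liminf\frac{\pi nR_n(\mathcal M_k)}{\sqrt k}\ge(1-3\eta)^{3/2}\sqrt{2(2-S^{-2})}.$$
The right side tends to $2$ as $\eta\to0$ and $S\to\infty$.

*Case 2: $k/\log n\to\infty$.* Fix $L>0$, let $U_L$ be uniform on $[-L,L]$, and put
$$g_*=\varphi_\sigma*U_L,\qquad f_*=\varphi*g_*,\qquad T=\tau\sqrt{(1-\eta)\log n}.$$
As perturbations take $\sqrt2f_*(x)\cos(tx)$ and $\sqrt2f_*(x)\sin(tx)$, for $t\in(\pi/L)\mathbb Z\cap(0,T]$. The transform $\chi f_*$ vanishes at nonzero multiples of $\pi/L$. These functions therefore have integral zero, and (i) holds with $K=1$. Condition (ii) is immediate.

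By (17),
$$\varphi_S(x-b)e^{itx}=e^{t^2/(2\tau^2)}\int\varphi(x-u)\,\varphi_\sigma(u-b)\,e^{itb+it(u-b)/\tau^2}du.$$
Averaging over $b\sim U_L$ shows that each perturbation equals $\varphi*v$ for some real $v$ with $|v|\le\sqrt2\,n^{(1-\eta)/2}g_*$. For large $n$ and all $\theta\in\Theta$, it follows that $f_\theta=\varphi*g_\theta$ for a probability density $g_\theta\le2g_*$.

Let $G$ be $g_\theta$ conditioned on $[-A\sqrt{\log n},A\sqrt{\log n}]$, with the constant $A$ so large that the discarded mass is at most $n^{-3}$. Then $|\varphi*G-f_\theta|\le4f_*$ and $\|\varphi*G-f_\theta\|_1\le2n^{-3}$. Hence $\int(\varphi*G-f_\theta)^2/f_*\le8n^{-3}$.

If $k$ is finite, replace $G$ by its $k$-point Gauss quadrature. The ratio $f_*/\varphi$ is bounded below by a positive constant. By (13), this replacement has squared error in $L_2(1/f_*)$ at most a constant times
$$\sum_{j\ge2k}(eA^2\log n/j)^j=o(n^{-3}).$$
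Thus (iii) holds with $\gamma=1$.

Here $\sum_j\|\psi_j\|_2^2=2\lfloor TL/\pi\rfloor\|f_*\|_2^2$, so Lemma A.3 gives
$$\liminf\frac{\pi nR_n(\mathcal M_k)}{\sqrt{\log n}}\ge\tau\sqrt{1-\eta}\cdot2L\|f_*\|_2^2.$$
The last factor tends to one as $L\to\infty$. Now let $S\to\infty$ and $\eta\to0$.

*The uniform bound.* There are constants $k_0\ge1$ and $c_0>0$ such that $\pi nR_n(\mathcal M_k)\ge\sqrt k$ whenever $k_0\le k\le c_0\log n$. Otherwise we could construct a sequence contradicting Case 1.

Given any $k$ and $n$, let $k_1=\min(k,\lfloor c_0\log n\rfloor)$. If $k_1\ge k_0$, the inclusion $\mathcal M_{k_1}\subset\mathcal M_k$ proves the lower bound in (3). If $k_1<k_0$, then $\min(k,\log n)$ is bounded by a universal constant. In that case it suffices to show that $R_n(\mathcal M_1)\ge c/n$, which follows from Le Cam's two-point bound applied to $\varphi$ and $\varphi(\cdot-n^{-1/2})$. □

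*Proof of Corollary 2.5.* Let $h=\hat f-f_0$. On any line parallel to a coordinate axis, $h$ is the convolution of $\varphi$ with a finite measure that is nonnegative outside $k$ points. Apply (10) on each line, integrate over the lines, and use Plancherel's theorem in the remaining variables. Averaging over the $d$ directions gives
$$(2\pi)^{-d}\int|\chi h|^2\,\overline W\le\|h\|_2^2,\qquad\overline W(t)=\frac1d\sum_{i=1}^dW(t_i)\ge\frac{W(\|t\|_\infty)}d.$$
The proofs of Lemma 2.2 and Theorem 2.3 now give $\mathbb E\|h\|_2^2\le n^{-1}(2\pi)^{-d}\int1/\overline W\le C_dk^{d/2}/n$. □

*Proof of Corollary 2.7.* For the upper bound, take $k=\lceil\log n/\log\log n\rceil$ in (4). By (13), the approximation error is at most $4\sum_{j\ge2k}M^{2j}/j!=n^{-2+o(1)}$.

For the lower bound, use Lemma A.4 with $\eta=1/6$ and $k=\lfloor\log n/(4\log\log n)\rfloor$. Then $m=k$ and $\rho\le(\log n)^{-3/2}$, so $a\le M$ for large $n$. Put
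$$f_*=\varphi*\Big[\eta U_a+\frac{1-\eta}2(\delta_{-M}+\delta_M)\Big],\qquad\psi_j=H_j\varphi\quad(1\le j\le m).$$
We have $f_*(x)\ge c_M\varphi(x)e^{M|x|}$ for some $c_M>0$, so condition (i) of Lemma A.3 holds with $K=1/c_M$. By (14),
$$|H_j(x)|\le(1+\sqrt m/M)^me^{M|x|}=n^{1/8+o(1)}e^{M|x|},$$
which gives (ii). Replacing $U_a$ by $G_p$ gives (iii). Finally, (16) and Fatou's lemma show that $\sum_j\|\psi_j\|_2^2\ge\int\varphi\kappa_m-1\ge(1-o(1))\sqrt m/\pi$. □

*Proof of Proposition 3.1.* Start from the mixing measure of $\hat f$, and split the mass at each point between its two neighbors in $w\mathbb Z$, preserving the mean. By the error bound for linear interpolation, the mixture changes by at most $w^2\|\varphi''\|_\infty/8=w^2\varphi(0)/8$ in supremum norm. Hence $\Delta_{F_n}$ increases by at most $w^2\varphi(0)/2$.

Next, delete the mass outside $\Gamma$. This does not increase the $L_2$ norm, and it lowers the value at each $X_i$ by at most $w^2\varphi(0)$. In total, $\Delta_{F_n}(\hat f_w)-\Delta_{F_n}(\hat f)\le\frac52\varphi(0)w^2\le w^2$. Now apply (11). □
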